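# THE PENALTY COEFFICIENTS FOR WHICH k MINIMIZATIONS OF THE AUGMENTED LAGRANGIAN SOLVE A LINEAR PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

$\boxed{\mathbf{1.}}$ One minimization of the augmented Lagrangian solves the dual of a linear programming (LP) problem exactly when the penalty coefficient lies in an interval $(0,\varepsilon_*]$; see Evtushenko and Golikov [1]. We ask what replaces this interval when $k\ge2$ exact minimizations with the same coefficient are allowed.

We describe all finite sequences of sets that arise in this way, and realize each of them with three equality constraints. Among bounded dual feasible sets, only rectangular boxes give an interval for all right-hand sides and initial multipliers. For minimum cost flow problems the set may have exponentially many components, and its largest element is NP-hard to find already for $k=2$.

Let the problems

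$$\min\{c^\top x:\ Ax=b,\ x\in\mathbb R^n_+\},\tag{1}$$

$$\max_{u\in U}b^\top u,\qquad U=\{u\in\mathbb R^m:\ A^\top u\le c\},\tag{2}$$

be solvable, and let $U_*$ be the solution set of (2). For $\varepsilon>0$ put

$$H(x,u,\varepsilon)=c^\top x+u^\top(b-Ax)+\frac{\|b-Ax\|^2}{2\varepsilon}.$$

Starting from $u_0=\tilde u$, the method of multipliers finds a minimizer $x_k$ of $H(\cdot,u_{k-1},\varepsilon)$ on $\mathbb R^n_+$ and sets $u_k=u_{k-1}+(b-Ax_k)/\varepsilon$. By the Kuhn–Tucker conditions,

$$u_k(t)=P\big(u_{k-1}(t)+tb\big),\qquad t=1/\varepsilon,\tag{3}$$

where $P$ is the Euclidean projection onto $U$. The fixed points of this iteration are the points of $U_*$. Once such a point is reached, the next minimization solves (1). We study

$$E_k=\{\varepsilon>0:\ u_k(1/\varepsilon)\in U_*\},\qquad N(\varepsilon)=\min\{k\ge1:\ \varepsilon\in E_k\}.$$

All the sets $E_k$ are intervals if and only if a stronger penalty, that is, a smaller $\varepsilon$, never increases $N(\varepsilon)$.

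For $v\in\mathbb R^m$ let $v_*$ be its projection onto $U_*$. Let $d$ run through a finite set of generators of the cone of feasible directions of $U$ at $v_*$, and put

$$T(v)=\max\Big\{0,\ \max_{d:\ b^\top d<0}\frac{(v-v_*)^\top d}{|b^\top d|}\Big\},\qquad \varepsilon_*=\frac1{T(\tilde u)}.\tag{4}$$

**Lemma 1.** *For $t\ge0$, the inclusion $P(v+tb)\in U_*$ is equivalent to $t\ge T(v)$. If $\varepsilon_*=\infty$, every $E_k$ equals $(0,\infty)$. Otherwise:*

a) *$E_1=(0,\varepsilon_*]$, where $0<\varepsilon_*<\infty$;*

b) *each $E_k$ is the union of $E_1$ and finitely many compact subintervals of $(0,\infty)$, some of which may be points;*

c) *$E_k\subset\operatorname{int}E_{k+1}$.*

**Proof.** Since $b^\top u$ is constant on $U_*$, the point $P(v+tb)$ is optimal if and only if it equals $v_*$. This means that $(v-v_*+tb)^\top d\le0$ for all generators $d$. Each generator has $b^\top d\le0$. If $b^\top d=0$, then $d$ is a feasible direction of $U_*$ and the inequality holds automatically. This proves the first two assertions and a).

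The function $u_k(t)$ is continuous and piecewise affine on $[0,\infty)$, with finitely many pieces. If $T(\tilde u)>0$, then $u_k(0)=P\tilde u\notin U_*$. This gives b).

Only finitely many cones occur in (4), so $T(v)\le\text{const}\cdot\operatorname{dist}(v,U_*)$. If $u_k(t')\in U_*$ and $t'>0$, it follows that $T(u_k(t))<t$ for all $t$ near $t'$. This gives c). $\square$

For example, let $U$ be the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, and let $b=(-1,-5)$, $\tilde u=(2,4)$. A direct computation gives

$$E_1=(0,\tfrac12],\qquad E_2=(0,1]\cup[2,5].$$

$\boxed{\mathbf{2.}}$ The conditions of Lemma 1 are the only restrictions.

**Theorem 1.** *Let $K\ge2$, and let sets $F_1,\dots,F_K$ have properties* a)–c). *Then there is an LP problem with $m=3$, $c\ge0$ and a unique nondegenerate primal solution such that, for $\tilde u=0$,*

$$E_k=F_k,\qquad k=1,\dots,K.$$

**Proof.** Rescaling $b$ rescales all $E_k$, so we may assume that $F_1=(0,1]$. Put $S_k=\{1/\varepsilon:\varepsilon\in F_k\}$. The first step of the method will write a prescribed function of $t$ into the third coordinate, and the later steps will erase it at a constant rate.

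*The prescribed values.* Let $\nu(t)$ be the least $k\in\{2,\dots,K\}$ with $t\in S_k$, and let $\nu(t)=K+1$ if there is none. Call the boundary points of $S_2,\dots,S_K$ *marked*. They form a finite subset of $(0,1)$. By c), each lies on the boundary of exactly one $S_k$, and near it $\nu$ takes only the values $k$ and $k+1$.

Choose nodes $0<\tau_1<\dots<\tau_J=1$ that include all marked points, with

$$\tau_1<\min S_K,\qquad \tau_j/\tau_{j-1}\le1+1/(4K).$$

We also require that $\tau_{J-1}$ is unmarked and that no two consecutive nodes are marked.

For $j<J$ put $\varphi_j=\omega_j\tau_j$. Here $\omega_j=k-1$ if $\tau_j$ is the left end of a component of $S_k$, possibly a one-point component, and $\omega_j=\nu(\tau_j)-3/2$ otherwise. Put $\varphi_J=\varphi_{J+1}=0$.

If $\tau_j$ is the right end of a component of $S_k$ of positive length, then $\varphi_j<(k-1)\tau_j<\varphi_{j+1}$. In this case define $\theta_j\in(0,1)$ by

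$$(1-\theta_j)\varphi_j+\theta_j\varphi_{j+1}=(k-1)\tau_j.\tag{5}$$

For all other $j<J$ put $\theta_j=0$, and put $\theta_J=1$.

*The polyhedron.* Let $\rho=\tau_1/3$, and let $h>0$ be small. Define

$$b=(1,0,-h),\qquad v_0=0,\qquad v_1=d_0=(\rho,\rho,h\varphi_1),$$

$$d_j=h\,(\xi_j,\ 1,\ \varphi_{j+1}-\varphi_j),\qquad v_{j+1}=v_j+d_j\qquad(1\le j\le J),$$

where the numbers $\xi_j$ are found successively from

$$(\tau_jb-v_j-\theta_jd_j)^\top d_j=0.\tag{6}$$

After division by $h$, this equation at $h=0$ reads $(\tau_j-\rho)\xi_j=\rho$. The implicit function theorem therefore gives solutions $\xi_j=\rho/(\tau_j-\rho)+O(h)$. For small $h$ we have $1>\xi_1>\dots>\xi_J>0$ and $b^\top d_j>0$. Also $v_j=(\rho,\rho,0)+O(h)$ for $j\ge1$. Put

$$U=\operatorname{conv}\{v_0,\dots,v_{J+1}\}+\operatorname{cone}\{-e_1,e_3\},\qquad u_*=v_{J+1}.$$

The third coordinates of $u_*$ and $d_J$ vanish, and those of all $v_j$ are nonnegative. Together with the ordering of the $\xi_j$, this shows that the cone of feasible directions at $u_*$ is

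$$C=\operatorname{cone}\{-d_J,-e_1,e_3\}.$$

The vector $b$ has a negative scalar product with all three generators, so $U_*=\{u_*\}$. Take the outer facet normals of $U$ as the columns of $A$. Exactly three are active at $u_*$, and $b$ is a strictly positive combination of them. Hence the primal solution is unique and nondegenerate. Since $0\in U$, we have $c\ge0$.

*The first step.* Put $\alpha_j=v_j^\top d_j/b^\top d_j$ and $\beta_j=v_{j+1}^\top d_j/b^\top d_j$. Then $\alpha_0=0$ and $\beta_0=\tau_0+O(h)$, where $\tau_0=2\rho$. For $j\ge1$, equation (6) gives

$$(1-\theta_j)\alpha_j+\theta_j\beta_j=\tau_j,\qquad 0<\beta_j-\alpha_j=O(h).$$

Let $\gamma(t)$ move uniformly from $v_j$ to $v_{j+1}$ for $t\in[\alpha_j,\beta_j]$. It rests between these intervals and stays at $u_*$ for $t\ge\beta_J=1$. We show that $r(t)=tb-\gamma(t)$ is an outer normal to $U$ at $\gamma(t)$.

Let $t\ge\beta_0$. The number $r(t)^\top d_j/b^\top d_j$ vanishes on $[\alpha_j,\beta_j]$. It equals $t-\alpha_j$ on the preceding rest interval and $t-\beta_j$ on the following one. At all other $t\ge\beta_0$ it equals $t-\tau_j+O(h)$, and there $|t-\tau_j|$ is bounded away from zero. Thus it is nonpositive before $\alpha_j$ and nonnegative after $\beta_j$. Consequently, $\gamma(t)$ maximizes $r(t)^\top u$ along the polygonal line $v_0\dots v_{J+1}$.

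Moreover, $r(t)^\top e_1>0$ and $r(t)^\top e_3<0$, so $r(t)$ is an outer normal. For $t<\beta_0$ we have $r(t)=(t/\beta_0)r(\beta_0)$, which is an outer normal along the whole segment $[v_0,v_1]$. Hence $u_1(t)=\gamma(t)$ for all $t$, and $E_1=(0,1]$.

Write the third coordinate of $\gamma(t)$ as $ht\,\omega(t)$. We claim that

$$\omega(t)\le k-1\iff t\in S_k\qquad(2\le k\le K).\tag{7}$$

For $t\le\tau_1$ we have $\omega(t)\ge\omega(\tau_1)=K-1/2$, and for $t\ge\beta_{J-1}$ we have $\omega(t)=0$. For $1<j<J$, the rest interval at $v_j$ lies in $[\tau_{j-1},\tau_j]$. On it $\omega$ strictly decreases and stays in $[\omega_j,\omega_j+1/4]$. It takes an integer value there only if $\tau_j$ is a left end of a component of some $S_k$, and then it equals $k-1$ exactly at $t=\tau_j$.

On an interval of motion $[\alpha_j,\beta_j]$ with $1\le j<J$, the function $\omega$ is an affine function divided by $t$, so it is constant or strictly monotone. There are three cases.

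- If $\tau_j$ is unmarked, $\omega$ meets no positive integer.
- If $\tau_j$ is a left end, $\omega$ leaves the value $k-1$ upwards for a one-point component and downwards otherwise.
- In the remaining case $\omega$ crosses $k-1$ upwards, and by (5) it does so at $\tau_j$.

This proves (7).

*The later steps.* Let $t\ge\beta_0$, and let $u-u_*=(O(h),O(h),y)$. Then

$$u+tb-u_*=(t+O(h),\ O(h),\ y-ht).$$

The cone $C$ is the orthogonal product of a planar cone and a half-line. For small $h$, the first two coordinates above lie in the polar of the planar cone. So the projection of $u+tb$ onto $u_*+C$ is $u_*+\max\{0,y-ht\}e_3$. This point belongs to $U$, and therefore equals $P(u+tb)$. It follows that, for $k\ge2$, we have $u_k(t)=u_*$ if and only if $\omega(t)\le k-1$.

Finally, let $t<\beta_0$. Since $e_3$ is a recession direction of $U$, a step decreases the third coordinate by at most $ht$. As $\omega(t)>K-1$, none of $u_1,\dots,u_K$ is optimal. Together with (7), this completes the proof. $\square$

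**Remark 1.** *The ratio $\varepsilon/\varepsilon_*>1$ thus gives no upper bound on $N(\varepsilon)$. For every $K$ there is a problem as in Theorem 1 with $N(1.001\,\varepsilon_*)>K$ and $N(10^6\varepsilon_*)=2$.*

For a feasible initial multiplier, the value $m=3$ cannot be lowered.

**Lemma 2.** *If $m\le2$ and $\tilde u\in U$, then every $E_k$ is an interval.*

**Proof.** The cases $m=1$ and $b=0$ are immediate. Otherwise choose orthonormal coordinates with origin in $U_*$ such that $b$ is directed along $-e_2$ and $\tilde u^{(1)}\ge0$. The lower boundary of $U$ over $[0,\tilde u^{(1)}]$ is the graph of a nondecreasing function. Add the vertical segment joining it to $\tilde u$. The resulting curve $\Gamma$ is totally ordered coordinatewise.

Let $u\in\Gamma$, $w=P(u+tb)$ and $r=u+tb-w$. If $r=0$, then $u$ and $w$ lie on the vertical segment. Otherwise $r^\top(u-w)\le0$ gives $r^{(2)}<0$, so $w$ lies on the lower boundary of $U$. Since $0\in U$, we also have $r^\top w\ge0$, whence $(u^{(1)}-w^{(1)})w^{(1)}\ge0$. In both cases $w\in\Gamma$.

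If $a'\le a$ and $Pa,Pa'\in\Gamma$, the inequality $\|Pa'-Pa\|^2\le(Pa'-Pa)^\top(a'-a)$ forces $Pa'\le Pa$. By induction, $u_k(t')\le u_k(t)$ for $t'>t$. Thus $b^\top u_k(t)$ is nondecreasing in $t$. $\square$

$\boxed{\mathbf{3.}}$ Now fix $U$ and let $b$ and $\tilde u$ range over all of $\mathbb R^m$. A *box* is a point or a Minkowski sum of pairwise orthogonal segments.

**Theorem 2.** *For a nonempty bounded polyhedron $U$, the following are equivalent:*

1) *$E_2$ is an interval for all $b$ and $\tilde u$;*

2) *every $E_k$ is an interval for all $b$ and $\tilde u$;*

3) *$U$ is a box.*

**Proof.** On a box, (3) splits into one-dimensional iterations, and in each of them the objective value is nondecreasing in $t$. So 3) implies 2), which implies 1). Assume 1), and let $\dim U\ge2$.

Let $[v,w]$ be an edge with $b^\top(w-v)>0$. We first show that

$$T(w)\le T(v)+\Delta,\qquad \Delta=\frac{\|w-v\|^2}{b^\top(w-v)}.\tag{8}$$

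Take a vector $g$ that exposes this edge. After multiplying $g$ by a large number, we have $P(v+g)=v$ and $P(v+g+\Delta b)=w$. For $t>T(v)$ choose $\tilde u=v+g-tb$. Then $u_1(t)=v$, so $u_2(t)\in U_*$. By 1), also $u_2(t+\Delta)\in U_*$. Since $u_1(t+\Delta)=w$, Lemma 1 gives $T(w)\le t+\Delta$, and (8) follows.

Next let $[o,o']$ be any edge, exposed by a vector $b_0$. Put

$$\lambda(v)=\frac{(v-o)^\top(o'-o)}{\|o'-o\|^2},\qquad b=b_0-\delta(o'-o).$$

For small $\delta>0$ we have $U_*=\{o\}$. By (4), $\delta T(v)$ tends to the positive part $\lambda(v)_+$ as $\delta\to0$. Multiply (8) by $\delta$ and pass to the limit, and then repeat with $o$ and $o'$ interchanged. For every edge $[v,w]$ with $b_0^\top(w-v)>0$ we obtain

$$\lambda(w)_+\le\lambda(v)_+,\qquad (1-\lambda(w))_+\le(1-\lambda(v))_+.\tag{9}$$

Let $[o,o']$ be a longest edge of a two-dimensional face $F$. The minimum of $b_0^\top u$ on $F$ is attained on a face $F'$, which is a vertex or an edge parallel to $[o,o']$. Two boundary chains lead from $F'$ to $o'$ and to $o$, and $b_0^\top u$ strictly increases along them. By (9), $\lambda$ is nonincreasing on the first chain, where it ends at $1$. It is nondecreasing on the second, where it ends at $0$. As $F'$ is no longer than $[o,o']$, the function $\lambda$ is constant on each chain. Hence $F$ is a rectangle.

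Applied to an arbitrary edge $[o,o']$ with $w=o'$, inequality (9) shows that two edges at a vertex never form an acute angle. Vectors in an open half-space with pairwise nonpositive scalar products are linearly independent. So $U$ is simple, and any two edges at a vertex span a rectangular face. The edges at a vertex are therefore orthogonal, and adjacent vertices have the same edge directions up to sign. The graph of $U$ is connected, so within the affine hull of $U$ every facet is orthogonal to one of these directions. Thus $U$ is a box. $\square$

$\boxed{\mathbf{4.}}$ For rational data, $E_1$ can be found in polynomial time. One projects $\tilde u$ onto $U_*$ and then finds $T(\tilde u)$ from an LP problem. We now show that $E_2$ can encode satisfiability.

Let $\Phi$ be a formula in conjunctive normal form with $q\ge1$ variables and nonempty clauses, and let $L\ge2$ be an integer. Let $M$ be $q+4$ plus the number of clauses. Put

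$$R=2^{q+1},\quad t_0=\frac1{10L^2},\quad W=\frac{8R}{t_0},\quad w_i=4^{M-i}W,\quad V=4^MW,\quad D=2V.$$

On the polygon

$$Q=\{\zeta=(s,z):\ 0\le z\le D,\ \ 0\le s\le z+1\}$$

define successively $M$ functions, called *gates*:

$$\begin{aligned}
r_0&=\max\{-z,-R\},\\
r_i&=\max\{g_i,-g_i\}\qquad(1\le i\le q+1),\\
\kappa_j&=\max\{\text{literals of the $j$-th clause}\},\\
\chi&=\max\{r_{q+1},\ 1-\kappa_1,\ 1-\kappa_2,\dots\},\\
-\psi&=\max\{-s,\ z-D,\ -1,\ -\chi\}.
\end{aligned}\tag{10}$$

Here $g_1=-r_0-2^q$ and $g_{i+1}=r_i-2^{q-i}$ are abbreviations. The $i$-th Boolean variable is read as $g_i$, and its negation as $-g_i$. All gates are bounded by $R$ in absolute value and are 1-Lipschitz in $\|\cdot\|_\infty$. Also $0\le\psi\le1$.

We have $|g_i|\le2^{q+1-i}$. At an integer $z\in[0,R]$, the numbers $g_1,\dots,g_q$ have the parity of $z$. For odd $z$ we get $g_{q+1}=0$, so the signs of $g_1,\dots,g_q$ determine $z$ by backward substitution. The $2^q$ odd integers in $[0,R]$ thus correspond bijectively to truth assignments. Moreover:

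- $\chi=0$ at odd integers that correspond to satisfying assignments;
- $\chi\ge1$ at even integers, since there $r_{q+1}=1$;
- $\chi\ge1$ everywhere if $\Phi$ is unsatisfiable, since at every point some $\kappa_j\le0$.

Introduce a variable $v^i$ for the $i$-th gate in (10), and one more variable $y$. Let $U$ consist of the points $u=(s,z,v^1,\dots,v^M,y)$ such that $\zeta\in Q$, each $v^i$ is at least every argument of its maximum, and $y\ge-v^M$. In these inequalities, earlier gates are replaced by their variables. Call $u$ *exact* if each $v^i$ equals the gate value $\hat v^i(\zeta)$. Put

$$b=-(D,\ 4LD,\ w_1,\dots,w_M,\ 1/L).$$

Let $\tilde u\in U$ be the exact point with $s=z=D$, $y=0$. Let $u_*$ be the exact point with $s=z=y=0$.

**Lemma 3.** *We have $U_*=\{u_*\}$. For $t\le t_0$ and $k\le L$ we have $z_k\ge V$. For $t\ge t_0$ all iterates are exact, and:*

1) *$y_k=\max\{y_{k-1}-t/L,\ \psi(\zeta_k)\}$;*

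2) *$z_1\le\max\{0,D(1-2Lt)\}$, and $s_1\ge1$ if $t\le1/2$;*

3) *if $z_1\le R$, then $\zeta_k=0$ for all $k\ge2$.*

**Proof.** Let $u\in U$ and $\zeta'\in Q$. Put $\sigma_0=\|\zeta-\zeta'\|_\infty$, and let $\sigma_i\ge0$ be the excess of $v^i$ over its largest lower bound. Induction on $i$ gives

$$|v^i-\hat v^i(\zeta')-\sigma_i|\le\sigma_0+\dots+\sigma_{i-1}.\tag{11}$$

Each of the weights $D,w_1,\dots,w_M,1/L$ exceeds the sum of the later ones. Hence (11) with $\zeta'=0$ bounds $b^\top(u_*-u)$ from below by a combination of $\sigma_0,\dots,\sigma_M$ and $y+v^M$ with positive coefficients. This proves that $U_*=\{u_*\}$.

Since $\tilde u\in U$, every step has length at most $t\|b\|\le5LDt$. For $t\le t_0$ and $k\le L$ this gives $z_k\ge D/2=V$.

Let $t\ge t_0$, let $u_{k-1}$ be exact, and put $a=u_{k-1}+tb$. For $\zeta\in Q$ let $\hat u(\zeta)$ be the exact point over $\zeta$ with last coordinate $\max\{a^y,\psi(\zeta)\}$. Denote the last $M+1$ coordinates of $\hat u(\zeta)-a$ by $\pi_1,\dots,\pi_{M+1}$. As $tW\ge8R$,

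$$\tfrac34tw_i\le\pi_i\le\tfrac54tw_i\quad(i\le M),\qquad 0\le\pi_{M+1}\le1+t/L\le\tfrac14tW.$$

It follows that $\pi_i>\sum_{j>i}\pi_j$ for $i\le M$. For any $u\in U$ over the same $\zeta$, inequality (11) gives

$$(\hat u-a)^\top(u-\hat u)\ge\sum_{i=1}^M\sigma_i\Big(\pi_i-\sum_{j>i}\pi_j\Big)\ge0.$$

Here we used that the last coordinate of $\hat u$ equals $-\hat v^M$ whenever $\pi_{M+1}>0$. Thus $\hat u(\zeta)$ is the point of $U$ over $\zeta$ nearest to $a$. This proves exactness and 1).

By the same bounds, the function $\frac12\sum\pi_i(\zeta)^2$ is $tV$-Lipschitz in $\|\cdot\|_\infty$. The minimality of $\|u_k-a\|$ therefore gives

$$\big((a^s,a^z)-\zeta_k\big)^\top e\le tV\|e\|_\infty\tag{12}$$

for every feasible direction $e$ of $Q$ at $\zeta_k$.

At the first step, $a^s=D(1-t)$ and $a^z=D(1-4Lt)$. Suppose $z_1>0$. Use $e=(0,-1)$ if $s_1<z_1+1$, and $e=(-1,-1)$ if $s_1=z_1+1$. In both cases (12) yields $z_1\le D(1-2Lt)$. If $s_1<1$, the direction $e=(1,0)$ yields $D(1-t)-1\le tV$, which is false for $t\le1/2$. This proves 2).

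If $z_{k-1}\le R$, then $a^s,a^z\le R+1-2tV<-tV$. Now (12) with $e=-\zeta_k$ forces $\zeta_k=0$. This proves 3). $\square$

We call (1) a *flow problem* if $A$ is the node–arc incidence matrix of a connected directed graph with one row deleted, the data are rational, and $c\ge0$. For flow problems we take $\tilde u=0$.

**Theorem 3.** *From $\Phi$ and $L$ one can construct, in time polynomial in the size of $\Phi$ and $\log L$, a solvable flow problem with the following properties.*

1) *If $\Phi$ is unsatisfiable, then $E_2,\dots,E_L$ are intervals, and $N(\varepsilon)>L$ for all $\varepsilon\ge2$.*

2) *If $\Phi$ has $p\ge1$ satisfying assignments, then each of $E_2,\dots,E_L$ has at least $p+1$ components, and $N(\varepsilon)=2$ for some $\varepsilon\ge L$.*

**Proof.** We first verify these properties for the problem of Lemma 3. For $t\le t_0$ it needs more than $L$ steps. For $t_0\le t\le1/2$ we have $s_1\ge1$ and $z_1\le D-1$, so

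$$y_1=\min\{1,\chi(z_1)\}.$$

If $y_1=1$ in this range, then $y_k>0$ for all $k\le L$. Whenever $t\ge t_0$ and $z_1\le R$, Lemma 3 gives

$$u_k\in U_*\iff y_1\le(k-1)t/L\qquad(k\ge2).\tag{13}$$

Let $\Phi$ be unsatisfiable. Then $\chi\ge1$, so every $t\le1/2$ needs more than $L$ steps. For $t\ge1/2$ we have $z_1=0$ and $y_1=s_1$. Thus $u_1=u_*+s_1d$ for a fixed vector $d$ with $b^\top d<0$. By monotonicity of the projection, $b^\top u_1(t)$ is nondecreasing, so $s_1(t)$ is nonincreasing. By (13), the values of $t$ with $u_k\in U_*$ form a half-line. This proves 1).

Let $\Phi$ be satisfiable. The function $z_1(t)$ is continuous, $z_1(t_0)\ge R$ and $z_1(1/(2L))=0$. It therefore takes the values $R,R-1,\dots,0$ at increasing times in $[t_0,1/(2L)]$. At the even values more than $L$ steps are needed. At the odd values that encode satisfying assignments we have $y_1=0$ and $s_1\ge1$, so exactly two steps are needed. Counting also the component that contains $E_1$, we obtain 2).

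It remains to pass to a network. Translate $\tilde u$ to the origin, which makes $c\ge0$. Every constraint has the form $\mu u^i+\mu'u^j\le\gamma$ or $\mu u^i\le\gamma$, with signs $\mu,\mu'$. Introduce variables $\eta^{+i},\eta^{-i}$ and replace these constraints, respectively, by the pairs

$$\eta^{\mu i}-\eta^{-\mu'j}\le\gamma,\quad \eta^{\mu'j}-\eta^{-\mu i}\le\gamma;\qquad\qquad \eta^{\mu i}\le\gamma,\quad -\eta^{-\mu i}\le\gamma.$$

With objective vector $(b,-b)$, this is the dual of a flow problem. It is invariant under the reflection $(\eta^+,\eta^-)\mapsto(-\eta^-,-\eta^+)$, whose feasible fixed points are the points $(u,-u)$ with $u\in U$. By uniqueness of projections, the new iterates are $(u_k,-u_k)$. Averaging a feasible point with its reflection shows that $(u,-u)$ is optimal if and only if $u\in U_*$. So all the sets $E_k$ are preserved. $\square$

**Corollary.** *Fix $k\ge2$. For solvable flow problems with data written in binary:*

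1) *$E_k$ can have more than $2^q$ components in a network with $O(q)$ nodes and arcs;*

2) *deciding whether $E_k$ is an interval is coNP-complete;*

3) *deciding whether $E_k$ contains some $\varepsilon\ge\bar\varepsilon$, for a given rational $\bar\varepsilon>0$, is NP-complete;*

4) *unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\sup E_k$ within a factor polynomial in the input length.*

**Proof.** For 1), take the formula with $q$ variables and no clauses, and $L=k$. The hardness assertions follow from Theorem 3 with $L=k\,2^{|\Phi|}$, where $|\Phi|$ is the size of $\Phi$.

For membership, guess the active constraints in each of the $k$ projections. The Kuhn–Tucker conditions for (3) then become linear in $t$, the iterates and the projection multipliers. Let $f_*$ be the optimal value. For 3), add $b^\top u_k(t)=f_*$ and $0<t\le1/\bar\varepsilon$. For the complement of 2), use two runs with $0<t<t'$ and $b^\top u_k(t')<b^\top u_k(t)=f_*$. The consistency of either system can be checked in polynomial time. $\square$

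**Remark 2.** *The reduction uses exponentially large costs and supplies. We do not claim strong NP-hardness.*

**Remark 3.** *Finite termination of the method is due to Poljak and Tretjakov* [2]*; see* [3, 4] *for the proximal point form. The one-step threshold was studied in* [1, 5, 6]*. It was expressed exactly for polytopes in* [7]*, and* (4) *is a version of that formula. Its distribution for a random objective was estimated in* [8]*. We know of no earlier description of the sets $E_k$ for $k\ge2$.*

**Remark 4.** *Exponentially many breakpoints are known for parametric flows* [9] *and for regularization paths* [10]*. The closest predecessor of Theorem 3 is the work of Disser and Skutella* [11]*, who encode NP-complete problems in exponentially long runs of flow algorithms. Here the search takes place over the penalty coefficient of a two-step run. Sharma* [12] *proves NP-hardness of step-size selection for gradient descent on piecewise quadratic, possibly discontinuous objectives. Three devices in Section 4 are known: repeated folding, which underlies* [9, 11]*; enforcing gates by rapidly decreasing weights, used for example in* [13]*; and the doubling of two-variable inequalities* [14]*.*

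## References

1. *Evtushenko Yu.G. and Golikov A.I.* The Augmented Lagrangian Function for the Linear Programming Problem // Dynamics of Non-homogeneous Systems. Proceedings of ISA RAS. 1999. Vol. 2. P. 63–67.

2. *Poljak B.T. and Tretjakov N.V.* An Iterative Method for Linear Programming and Its Economic Interpretation // Matecon. 1974. Vol. 10. P. 81–100.

3. *Rockafellar R.T.* Monotone Operators and the Proximal Point Algorithm // SIAM J. Control and Optimization. 1976. Vol. 14. P. 877–898.

4. *Ferris M.C.* Finite Termination of the Proximal Point Algorithm // Math. Program. 1991. Vol. 50. P. 359–366.

5. *Mangasarian O.L. and Meyer R.R.* Nonlinear Perturbation of Linear Programs // SIAM J. Control and Optimization. 1979. Vol. 17. P. 745–752.

6. *Friedlander M.P. and Tseng P.* Exact Regularization of Convex Programs // SIAM J. Optimization. 2007. Vol. 18. P. 1326–1350.

7. *González-Sanz A. and Nutz M.* Quantitative Convergence of Quadratically Regularized Linear Programs // arXiv:2408.04088.

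8. *Friedlander M.P., Kubal S., Plan Y. and Scott M.S.* Average-Case Thresholds for Exact Regularization of Linear Programs // arXiv:2510.13083.

9. *Zadeh N.* A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms // Math. Program. 1973. Vol. 5. P. 255–266.

10. *Gärtner B., Jaggi M. and Maria C.* An Exponential Lower Bound on the Complexity of Regularization Paths // arXiv:0903.4817.

11. *Disser Y. and Skutella M.* The Simplex Algorithm Is NP-Mighty // ACM Trans. Algorithms. 2018. Vol. 15. N° 1. Article 5.

12. *Sharma D.* Computational Complexity of Data-Driven Configuration for Integer Programming, Clustering, and Learning Algorithms // arXiv:2611.41887.

13. *Fearnley J., Goldberg P.W., Hollender A. and Savani R.* The Complexity of Computing KKT Solutions of Quadratic Programs // Proc. 56th ACM Symposium on Theory of Computing. 2024.

14. *Hochbaum D.S., Megiddo N., Naor J. and Tamir A.* Tight Bounds and 2-Approximation Algorithms for Integer Programs with Two Variables per Inequality // Math. Program. 1993. Vol. 62. P. 69–83.
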